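\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\spn}{span}

\title{Reinforcement Learning in a Birth and Death Process:\\ A Short Proof via a Quadratic Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anselmi, Gaujal and Rebuffi showed that the regret of {\sc Ucrl2} on a speed-controlled queue with impatient jobs has a leading term that depends neither on the number of states $S$ nor on the diameter $D$. We give a short, self-contained proof of their bound for the same algorithm. The proof rests on a one-step inequality for the squared difference between the optimistic value and the optimal bias. It needs no perturbation theory for Markov chains, no coupling, and no lower bound on the number of visits to rare states. It also gives more. The leading term grows as the square root of the load instead of exponentially, and the second term is polylogarithmic in the horizon $T$ instead of growing as $T^{1/4}$.
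\end{abstract}

\section{Introduction}

For undiscounted reinforcement learning in a Markov decision process (MDP) with $S$ states, $A$ actions and diameter $D$, the algorithm {\sc Ucrl2} has regret $\tilde{\mathcal O}(DS\sqrt{AT})$ after $T$ steps, and every algorithm suffers $\Omega(\sqrt{DSAT})$ on some instance~\cite{JOA}. Such worst-case statements can be far from the truth on a given MDP. For example, the diameter leaves the leading term of the regret of {\sc Ucrl2} when the MDP is a contextual bandit~\cite{ZB}. Other algorithms have bounds in terms of the span or the variance of the optimal bias~\cite{TM,BZ,ZZC}.

\paragraph{Learning in Queueing Systems.}
Queues are an extreme case, because a stable queue takes a very long time to fill its buffer. Anselmi, Gaujal and Rebuffi~\cite{AGR22} studied a controlled birth and death process whose diameter grows faster than exponentially in $S$. They proved that {\sc Ucrl2}, when told the support of the transitions, has regret $\tilde{\mathcal O}(\sqrt{E_2AT})$ up to lower order terms, with $E_2$ bounded uniformly in $S$. Most of their proof goes into showing that the bias of the optimistic MDP is uniformly close to a bias of the true one. This requires perturbation bounds for Markov chains and a guarantee that even the rarest state is visited often enough.

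\paragraph{Our Contribution.}
We show that this closeness is not needed. Let $v$ be the difference between the value computed by the learner and the optimal bias. The error that $v$ causes in one step is \emph{linear} in its local variation, while the drift of $v^2$ contains a term that is \emph{quadratic} in the same variation. Completing the square removes the error, and the drift telescopes. This yields Theorem~\ref{th:main}, which implies the regret bound of~\cite{AGR22} with its original constants, for all parameters and horizons (Corollary~\ref{cor:orig}). We also correct a numerical constant in the estimate of $E_2$ that accompanies that bound.

\section{Reinforcement Learning Framework}

Let $M=(\mathcal S,\mathcal A,P,r)$ be a finite MDP in which every stationary policy induces an irreducible chain. At time $t$ the learner sees $s_t$, plays $a_t$, collects a reward $r_t\in[0,\rmax]$ of mean $r(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot|s_t,a_t)$. The initial state is arbitrary.

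\subsection{Undiscounted Regret}

With $\rho^*$ the optimal average reward, the regret is $\Reg(T):=T\rho^*-\sum_{t=1}^T r_t$. The diameter $D$ is the maximum over $s\ne s'$ of the smallest expected time in which a policy reaches $s'$ from $s$.

For $f:\mathcal S\to\R$, let $\spn f:=\max f-\min f$, and define the \emph{drift} of $f$ by
\[
\G f(s,a):=\sum_{s'}P(s'|s,a)\big(f(s')-f(s)\big).
\]
Under any learner,
\begin{equation}\label{eq:dynkin}
\E\sum_{t=1}^T\G f(s_t,a_t)=\E\big[f(s_{T+1})-f(s_1)\big].
\end{equation}
The optimality equation of a finite unichain MDP has a solution~\cite[Section~8.4]{Put}. That is, there is a function $h$, the \emph{optimal bias}, whose \emph{gaps} $g$ satisfy
\begin{equation}\label{eq:gap}
g(s,a):=\rho^*-r(s,a)-\G h(s,a),\qquad \min_a g(s,a)=0\quad\text{for all }s.
\end{equation}
By~\eqref{eq:dynkin}, the regret reduces to a sum of gaps, as is classical~\cite{BK}:
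\begin{equation}\label{eq:reggap}
\E[\Reg(T)]\le \spn h+\E\sum_{t=1}^T g(s_t,a_t).
\end{equation}

\subsection{The {\sc Ucrl2} Algorithm}

Let $N_t(s,a)$ count the visits to $(s,a)$ strictly before time $t$, and let $N_t^+:=\max\{1,N_t\}$. The algorithm works in episodes. At the first time $t_k$ of episode $k$, it forms a confidence set $\M_k$, which specifies plausible mean rewards $\tilde r$ and transition vectors $\tilde P$ for each pair $(s,a)$. Put
\[
\B_k u(s):=\max_{a,\tilde r,\tilde P}\Big\{\tilde r+\sum_{s'}\tilde P(s')\big(u(s')-u(s)\big)\Big\},
\]
where $(\tilde r,\tilde P)$ ranges over the plausible values at $(s,a)$. Extended Value Iteration (EVI) repeats $u\leftarrow u+\B_ku$ and returns an iterate $u_k$ that meets the stopping rule of~\cite[Appendix~A.1]{AGR22}:
\begin{equation}\label{eq:evi}
\spn(\B_ku_k)\le \rmax/\sqrt{t_k}.
\end{equation}
The policy $\pi_k$ picks in each state $s$ an action attaining $\B_ku_k(s)$. It is followed until the pair about to be played has already been played $N^+_{t_k}(s,a)$ times in the episode. The next episode then begins. We write $k(t)$ for the episode containing time $t$.

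\section{Controlled Birth and Death Processes for Energy Minimization}

We recall the class $\M$ of~\cite{AGR21,AGR22}. The state $s\in\{0,\dots,n\}$, with $n:=S-1\ge1$, is the number of jobs. The action $a\in\{0,\dots,A_{\max}\}$ is the speed of the server. The arrival rate $\lambda\le\lambda_{\max}$ and the deadline rate $\mu\le\mu_{\max}$ are positive, as they must be for the bound of~\cite{AGR22} to be finite. We call $\theta:=\lambda/\mu$ the \emph{load}. With $U:=\lambda_{\max}+n\mu_{\max}+A_{\max}$ and $\lambda_s:=\lambda(1-s/n)$,
\[
P(s+1|s,a)=\frac{\lambda_s}{U}\quad(s<n),\qquad P(s-1|s,a)=\frac{a+\mu s}{U}\quad(s>0),
\]
and the state is otherwise unchanged.

A step costs $w(a)/U$ in energy, plus a penalty $C$ with probability $\mu s/U$. As in~\cite{AGR22}, these costs are nonnegative and their sum is at most $\rmax:=C+w(A_{\max})/\mu>0$. The reward is $\rmax$ minus the cost, so
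\[
r(s,a)=\rmax-\frac{w(a)+C\mu s}{U}.
\]
The convexity of $w$ assumed in~\cite{AGR22} will not be used.

\subsection{Properties of \texorpdfstring{$\M$}{M}}

Under every action, each move to a neighboring state has probability at least
\[
\pmin:=\frac1U\min\Big\{\frac\lambda n,\ \mu\Big\}.
\]
Let $|\partial f|(s):=\max\{|f(s')-f(s)|: s'\in\mathcal S,\ |s'-s|=1\}$ be the \emph{local variation} of $f$ at $s$. We need two properties of the queue, both proved in Appendix~\ref{app:lemmas}. The first goes back to~\cite{AGR21}.

\begin{Lem}\label{lem:bias}
The optimal bias satisfies $|\partial h|(s)\le C\le\rmax$ for all $s$.
\end{Lem}

\begin{Lem}\label{lem:visits}
Under any learner,
\[
\E\sum_{s,a}\sqrt{N_{T+1}(s,a)}\le\sqrt{5.2\,(1+\theta)AT}+S\sqrt{2.6\,A/\pmin}.
\]
\end{Lem}

\subsection{Applying {\sc Ucrl2} in \texorpdfstring{$\M$}{M}}

We keep the confidence sets of~\cite{AGR22}. Let $\hat r_k$ and $\hat P_k$ be the empirical estimates at time $t_k$, set to zero for unvisited pairs. Then $(\tilde r,\tilde P)$ is plausible at $(s,a)$ if the probability vector $\tilde P$ is carried by the support of $P(\cdot|s,a)$ and
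\begin{equation}\label{eq:conf}
|\tilde r-\hat r_k(s,a)|\le\rmax\,\beta_k(s,a),\qquad
\|\tilde P-\hat P_k(\cdot|s,a)\|_1\le2\beta_k(s,a),
\end{equation}
where $\beta_k(s,a):=\sqrt{2\log(2At_k)/N^+_{t_k}(s,a)}$.

Throughout, $L:=\log(2AT)$ and $b_t:=\beta_{k(t)}(s_t,a_t)$. The next lemma is the usual bookkeeping for {\sc Ucrl2}~\cite{JOA}. It is also proved in Appendix~\ref{app:lemmas}.

\begin{Lem}\label{lem:book}
Let $A\ge2$. Up to time $T$:
\begin{enumerate}
\item[(i)] $\sum_t b_t\le4\sqrt L\,\sum_{s,a}\sqrt{N_{T+1}(s,a)}$ and $\sum_t b_t^2\le4SAL^2$;
\item[(ii)] there are at most $2SAL$ episodes;
\item[(iii)] the expected number of steps in episodes with $M\notin\M_k$ is at most $S^2$.
\end{enumerate}
\end{Lem}

\section{Regret of {\sc Ucrl2} on \texorpdfstring{$\M$}{M}}

\subsection{Main Result}

\begin{The}\label{th:main}
For every $M\in\M$ and $T\ge1$, the regret of {\sc Ucrl2} satisfies
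\begin{equation}\label{eq:main}
\E[\Reg(T)]\le73\,\rmax\sqrt{(1+\theta)AT\log(2AT)}+1250\,\rmax\frac{DSA}{\pmin}\log^{5/2}(2AT).
\end{equation}
\end{The}

To state the theorem of~\cite{AGR22}, let $m^0$ and $m^{\max}$ be the stationary measures under the constant speeds $0$ and $A_{\max}$. With $\Delta(s):=2\rmax e^\theta(1+\log s)$, the constants of that paper are
\begin{gather*}
E_2:=\Bigg(\sum_{s=0}^{n}\frac{(\Delta(s+1)+\rmax)^2}{\max\{1,s(s-1)\}}\Bigg)\Bigg(\sum_{s=0}^n m^0(s)\max\{1,s(s-1)\}\Bigg),\\
Q_{\max}:=\Big(\frac{10D}{m^{\max}(n)}\Big)^2\log\bigg(\Big(\frac{10D}{m^{\max}(n)}\Big)^4\bigg).
\end{gather*}

\begin{Cor}[Theorem~4.1 of~\cite{AGR22}]\label{cor:orig}
For every $M\in\M$ and $T\ge1$,
\begin{equation}\label{eq:orig}
\E[\Reg(T)]\le19\sqrt{E_2AT\log(2AT)}+97\,\rmax D^2SA\max\{Q_{\max},T^{1/4}\}\log^2(2AT).
\end{equation}
The same inequality holds with $60\,e^{2\theta}\rmax^2(1+\theta^2)$ in place of $E_2$. In particular, as $T\to\infty$,
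\[
\E[\Reg(T)]=\mathcal O\Big(\rmax e^{\theta}\sqrt{AT(1+\theta^2)\log(AT)}\Big).
\]
Moreover, $E_2\le69\,e^{2\theta}\rmax^2(1+\theta^2)$.
\end{Cor}

The last estimate is stated in~\cite{AGR22} with $60$ instead of $69$. In that form it is false when $S\ge16$ and $\theta$ is small (Appendix~\ref{app:E2}). As the corollary shows, the regret bound that one would deduce from the value $60$ is still true.

\subsection{Comparison with Other Bounds and Proofs}

For fixed rates and actions, $1/\pmin=\mathcal O(S^2)$. The second term of~\eqref{eq:main} is thus linear in $D$ up to factors polynomial in $S$ and $\log T$, whereas the second term of~\eqref{eq:orig} contains $D^4/m^{\max}(n)^2$. In the first term, $\sqrt{1+\theta}$ replaces a factor of at least $e^\theta$.

To our knowledge, the only earlier proof of~\eqref{eq:orig} is the one in~\cite{AGR22}, whose decomposition is reused for queueing networks in~\cite{AGR23}. Beyond the bookkeeping of Lemma~\ref{lem:book}, it has four components:
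\begin{enumerate}
\item a bound on the bias of \emph{every} policy, obtained from hitting times and a coupling;
\item perturbation bounds for the gain and the bias of a Markov chain;
\item a concentration inequality for the visits to the least explored state, with separate treatments of short and long episodes;
\item a stochastic comparison of the learner with the policy of speed $0$.
\end{enumerate}
Here, the second and third components, which are the hard ones, give way to the completion of a square in Lemma~\ref{lem:key}. The first is needed only for the optimal bias, where it follows from a maximum principle. The fourth becomes a one-line drift computation. The later bounds of~\cite{WBZ} for admission control, and of~\cite{BZ,ZZC} for general MDPs, concern different algorithms and do not give~\eqref{eq:orig}.

Several of our ingredients are borrowed. Optimism and the bound on the span of $u_k$ by the diameter are from~\cite{JOA}. Removing $S$ through local variations of the bias and a Cauchy--Schwarz inequality weighted by a second moment is the idea of~\cite{AGR22}. Splitting an optimistic value into the optimal one and a remainder is standard since~\cite{AOM}. Sums of variances are controlled by telescoping squares in~\cite{FPL} for the optimistic bias, and in~\cite{ZJD,TZD} for that remainder in episodic and shortest path problems. Our addition is a pointwise form of this device for the output of EVI, and the observation that it is enough for the present theorem.

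\subsection{Sketch of the Proof}

The full proof is in Appendix~\ref{app:proof}. Take $\rmax=1$ and an episode with $M\in\M_k$. Let $v$ be $u_k-h$ up to an additive constant. In a state $s$, write $z=|\partial v|(s)$ and $\beta=\beta_k(s,\pi_k(s))$. Optimism and Lemma~\ref{lem:bias} give
\[
0\le g\le\G v+7\beta+4\beta z.
\]
Over time, $\G v$ telescopes, and the terms $7\beta$ add up to $\tilde{\mathcal O}(\sqrt{(1+\theta)AT})$ plus lower order terms by Lemmas~\ref{lem:visits} and~\ref{lem:book}. The obstacle is $\beta z$, since we only know that $z\le\spn v\le V$ for some $V=\tilde{\mathcal O}(D)$. However,
\[
\G(v^2)\ge2v\,\G v+\pmin z^2 .
\]
We choose the additive constant so that $v$ is positive and of order $V$ everywhere, and we telescope a multiple of $v^2/V$ instead of $v$. This gains a term of order $\pmin z^2/V$, which absorbs $\beta z$ at the price of $\mathcal O(V\beta^2/\pmin)$. The sum of the $\beta^2$ is only polylogarithmic in $T$.

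\section{Conclusions}

A regret bound whose leading term is free of $S$ and $D$ does not require the learner's value function to be accurate in every state. A quadratic potential charges its errors only where the process actually goes. The queue enters through a known support with probabilities at least $\pmin$, a bound on the local variation of the optimal bias, and a drift inequality. These are the properties to look for in other queueing models. The diameter remains in the second term of~\eqref{eq:main}, so the bound is still informative only for long horizons.

\begin{thebibliography}{99}
\small
\bibitem{AGR21} J.~Anselmi, B.~Gaujal and L.-S.~Rebuffi. Optimal speed profile of a DVFS processor under soft deadlines. \emph{Performance Evaluation}, 152, 2021.
\bibitem{AGR22} J.~Anselmi, B.~Gaujal and L.-S.~Rebuffi. Reinforcement learning in a birth and death process: breaking the dependence on the state space. \emph{NeurIPS}, 2022. We refer to the version arXiv:2302.10667.
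\bibitem{AGR23} J.~Anselmi, B.~Gaujal and L.-S.~Rebuffi. Learning optimal admission control in partially observable queueing networks. arXiv:2308.02391, 2023.
\bibitem{AOM} M.~G.~Azar, I.~Osband and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem{BZ} V.~Boone and Z.~Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.
\bibitem{BK} A.~N.~Burnetas and M.~N.~Katehakis. Optimal adaptive policies for Markov decision processes. \emph{Mathematics of Operations Research}, 22(1), 1997.
\bibitem{FPL} R.~Fruit, M.~Pirotta and A.~Lazaric. Improved analysis of UCRL2 with empirical Bernstein inequality. arXiv:2007.05456, 2020.
\bibitem{JOA} T.~Jaksch, R.~Ortner and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{Journal of Machine Learning Research}, 11, 2010.
\bibitem{Put} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
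\bibitem{TM} M.~S.~Talebi and O.-A.~Maillard. Variance-aware regret bounds for undiscounted reinforcement learning in MDPs. \emph{ALT}, 2018.
\bibitem{TZD} J.~Tarbouriech, R.~Zhou, S.~S.~Du, M.~Pirotta, M.~Valko and A.~Lazaric. Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. \emph{NeurIPS}, 2021.
\bibitem{WBZ} L.~Weber, A.~Bu\v{s}i\'c and J.~Zhu. Reinforcement learning and regret bounds for admission control. \emph{ICML}, 2024. arXiv:2406.04766.
\bibitem{ZZC} G.~Zamir, M.~Zurek and Y.~Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.
\bibitem{ZB} A.~Zanette and E.~Brunskill. Problem dependent reinforcement learning bounds which can identify bandit structure in MDPs. \emph{ICML}, 2018. arXiv:1911.00954.
\bibitem{ZJD} Z.~Zhang, X.~Ji and S.~S.~Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
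\end{thebibliography}

\appendix
\bigskip\noindent
Appendix~\ref{app:proof} proves Theorem~\ref{th:main}, Appendix~\ref{app:lemmas} proves the three lemmas stated above, and Appendix~\ref{app:cor} compares constants with~\cite{AGR22}. Rescaling the rewards rescales $u_k$, $h$ and all the regret bounds alike, so we take $\rmax=1$ from now on.

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

The state moves by at most one at each step, so $n\le D$. Lemma~\ref{lem:bias} then gives $\spn h\le n\le D$ and $0\le g\le2$. If $A=1$, all gaps vanish and~\eqref{eq:reggap} proves the theorem. Assume $A\ge2$, so that $L\ge\log4$, and set
\[
V:=4D\sqrt L .
\]

\subsection{A one-step inequality}

\begin{Lem}\label{lem:key}
Suppose that $t_k\le T$ and $M\in\M_k$. There is a function $\phi_k$, determined by $u_k$, $M$ and $T$, with $\spn\phi_k\le\frac{15}{14}V$, such that for every state $s$ and $a=\pi_k(s)$,
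\[
g(s,a)\le\G\phi_k(s,a)+8\beta_k(s,a)+\frac{74V}{\pmin}\beta_k(s,a)^2 .
\]
\end{Lem}

\begin{proof}
Write $u=u_k$ and $\bar\rho=\max_s\B_ku(s)$.

\emph{The potential.} Since $M\in\M_k$, we have $r+\G u\le\bar\rho$ at every state-action pair. Averaging this over time under an optimal policy, with~\eqref{eq:dynkin}, gives $\rho^*\le\bar\rho$. Also $\G u\le\bar\rho$, because $r\ge0$. Optional stopping under a fastest policy from $s$ to $s'$ therefore gives $u(s')-u(s)\le\bar\rho D$.

At a state where $u$ is maximal, $\B_ku$ is at most the largest plausible reward, hence at most $1+\sqrt{2L}$. So $\bar\rho\le2+\sqrt{2L}$ by~\eqref{eq:evi}, and
\[
\spn(u-h)\le(3+\sqrt{2L})D\le V,
\]
where we used $L\ge\log4$. Let $v$ be $u-h$ shifted so that its minimum is $7V$, and define
\[
\phi_k:=\frac{v^2}{14V}.
\]
Then $7V\le v\le8V$, so $\spn\phi_k\le\frac{15}{14}V$.

\emph{Optimism.} Fix $s$, and let $(a,\tilde r,\tilde P)$ attain $\B_ku(s)$, with $a=\pi_k(s)$. Put $\beta=\beta_k(s,a)$ and $z=|\partial v|(s)$. Then $|\partial u|(s)\le1+z$ by Lemma~\ref{lem:bias}, and $1/\sqrt{t_k}\le\beta$ because $N^+_{t_k}\le t_k$. By~\eqref{eq:conf}, $|\tilde r-r(s,a)|\le2\beta$ and $\|\tilde P-P(\cdot|s,a)\|_1\le4\beta$, and both vectors are carried by $\{s-1,s,s+1\}$. With~\eqref{eq:evi}, we get
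\[
\rho^*-\beta\le\B_ku(s)\le r(s,a)+\G u(s,a)+2\beta+4\beta(1+z).
\]
Subtracting $r(s,a)+\G h(s,a)$ yields
\begin{equation}\label{eq:linear}
g(s,a)\le\G v(s,a)+7\beta+4\beta z .
\end{equation}

\emph{Completing the square.} The identity $y^2-x^2=2x(y-x)+(y-x)^2$ gives
\[
\G(v^2)(s,a)=2v(s)\,\G v(s,a)+\sum_{s'}P(s'|s,a)\big(v(s')-v(s)\big)^2\ge2v(s)\,\G v(s,a)+\pmin z^2 .
\]
Multiply~\eqref{eq:linear} by $v(s)/(7V)\in[1,\frac87]$. Since $g\ge0$,
\[
g(s,a)\le\frac{v(s)}{7V}\,\G v(s,a)+8\beta+\frac{32}7\beta z
\le\G\phi_k(s,a)+8\beta+\Big(\frac{32}7\beta z-\frac{\pmin}{14V}z^2\Big).
\]
The maximum of the last bracket over $z\in\R$ is $\frac{512}{7}V\beta^2/\pmin\le74V\beta^2/\pmin$.
\end{proof}

\subsection{Summing over time}

Set $\phi_k:=0$ when $M\notin\M_k$. The function $\phi_{k(t)}$ is determined before $s_{t+1}$ is drawn. Telescoping within each episode and using Lemma~\ref{lem:book}(ii), we obtain
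\[
\E\sum_{t=1}^T\G\phi_{k(t)}(s_t,a_t)=\E\sum_{t=1}^T\big(\phi_{k(t)}(s_{t+1})-\phi_{k(t)}(s_t)\big)\le2SAL\cdot\tfrac{15}{14}V\le9DSAL^{3/2}.
\]
In~\eqref{eq:reggap}, bound the gap by Lemma~\ref{lem:key} when $M\in\M_{k(t)}$, and by $2$ otherwise. Lemmas~\ref{lem:book} and~\ref{lem:visits} give
\begin{align*}
\E[\Reg(T)]&\le S+2S^2+9DSAL^{3/2}+8\,\E\sum_{t}b_t+\frac{74V}{\pmin}\,\E\sum_t b_t^2\\
&\le3S^2+9DSAL^{3/2}+73\sqrt{(1+\theta)ATL}+52S\sqrt{AL/\pmin}+1184\,\frac{DSAL^{5/2}}{\pmin}.
\end{align*}
Since $S\le2D\le AD$, $L\ge1$ and $\pmin\le1$, the four terms other than $73\sqrt{(1+\theta)ATL}$ add up to at most $(3+9+52+1184)\,DSAL^{5/2}/\pmin$. This proves~\eqref{eq:main}.\qed

\section{Technical Lemmas}\label{app:lemmas}

\subsection{Variations of the optimal bias}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $d_s:=h(s-1)-h(s)$ for $1\le s\le n$, and $d_0=d_{n+1}:=0$. Then $U\,\G h(s,a)=(a+\mu s)d_s-\lambda_sd_{s+1}$ in every state. Hence, for $s\ge1$ and every $a$,
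\[
U\big(g(s-1,a)-g(s,a)\big)=(\lambda_{s-1}+a+\mu s)\,d_s-\lambda_s\,d_{s+1}-\big(a+\mu(s-1)\big)d_{s-1}-C\mu .
\]
Choose $s\in\{1,\dots,n\}$ with $|d_s|$ maximal, and $\sigma=\pm1$ with $\sigma d_s=|d_s|$. As $\lambda_{s-1}\ge\lambda_s$,
\[
\sigma U\big(g(s-1,a)-g(s,a)\big)\ge\mu\big(|d_s|-C\big)\qquad\text{for every }a.
\]
By~\eqref{eq:gap}, some action makes the left side nonpositive: take $g(s-1,a)=0$ if $\sigma=1$, and $g(s,a)=0$ if $\sigma=-1$. Thus $|d_s|\le C$.
\end{proof}

\subsection{Number of visits}

\begin{proof}[Proof of Lemma~\ref{lem:visits}]
Let $c:=1+\theta$ and $\psi(s):=s(s-1)\ge0$. For every action,
\[
U\,\G\psi(s,a)\le2\lambda s-2\mu s(s-1)=\mu(2cs-2s^2)\le\mu(c^2-s^2).
\]
By~\eqref{eq:dynkin}, $\E\sum_{t\le T}s_t^2\le c^2T+S^2U/\mu\le c^2T+S^2/\pmin$. Comparison with an integral gives $\sum_{s\ge0}(c^2+s^2)^{-1}\le c^{-2}+\pi/(2c)\le2.6/c$. By the Cauchy--Schwarz and Jensen inequalities,
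\[
\Big(\E\sum_{s,a}\sqrt{N_{T+1}(s,a)}\Big)^2\le\Big(\sum_{s,a}\frac1{c^2+s^2}\Big)\,\E\sum_{t=1}^T(c^2+s_t^2)\le\frac{2.6A}{c}\Big(2c^2T+\frac{S^2}{\pmin}\Big).
\]
Take square roots and use $c\ge1$.
\end{proof}

\subsection{Episodes and confidence bounds}

\begin{proof}[Proof of Lemma~\ref{lem:book}]
(i) Suppose that the $j$-th visit to $(s,a)$ occurs at time $t$, in episode $k$. The rule that ends episodes gives $j\le2N^+_{t_k}(s,a)$, so $b_t^2\le4L/j$. Now use $\sum_{j\le N}j^{-1/2}\le2\sqrt N$ and $\sum_{j\le T}1/j\le1+\log T\le L$.

(ii) In each episode except the last, the count of some pair goes from $0$ to $1$ or doubles. For a given pair this happens at most $\log_2(2T)$ times. So there are at most $1+SA\log_2(2T)\le SA\log_2(4T)\le2SAL$ episodes.

(iii) We may draw in advance an i.i.d.\ sequence of outcomes for each pair. Consider a confidence set built at time $t$. For unvisited pairs, the true values satisfy~\eqref{eq:conf}. The $\ell_1$ distance between two distributions on three points is twice their largest coordinate difference. So, for a pair with $j\ge1$ visits, the true values violate~\eqref{eq:conf} only if one of four empirical means (the reward and the three transition frequencies) is off by more than $x=\sqrt{2\log(2At)/j}$.

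By Hoeffding's inequality, a mean of $j$ i.i.d.\ variables in $[0,1]$ is off by more than $x$ with probability at most $2e^{-2jx^2}=2(2At)^{-4}$. A union bound over the pairs, the values $j<t$ and the four means shows that an episode with $M\notin\M_k$ starts at time $t$ with probability at most $S/(2t^3)$. Such an episode lasts at most $\sum_sN_t^+(s,\pi_k(s))\le St$ steps. Finally, $\sum_{t\ge1}S^2/(2t^2)\le S^2$.
\end{proof}

\section{Proof of Corollary~\ref{cor:orig}}\label{app:cor}

\subsection{The regret bound}

The second factor of $E_2$ is at least $1$. Keeping only $s=0,1$ in the first factor gives $E_2\ge\Delta(1)^2+\Delta(2)^2\ge15e^{2\theta}$. It is therefore enough to prove~\eqref{eq:orig} with $15e^{2\theta}$ in place of $E_2$, which covers both versions in the corollary. Since $19\sqrt{15}\,e^\theta\ge73e^\theta\ge73\sqrt{1+\theta}$, the first term of~\eqref{eq:main} is small enough.

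For the second term, recall that $\Reg(T)\le T$. We may thus assume $T\ge73e^\theta\sqrt{ATL}$, and in particular $T\ge2Ae^{2\theta+2}$. This gives
\[
1+\theta\le L/2\qquad\text{and}\qquad T^{1/4}\ge e^{L/8}.
\]
The probability of entering state $n$ in one step is at most $\lambda/(nU)$, so $D\ge nU/\lambda$. Hence $1/\pmin\le(1+\theta)D\le DL/2$, and the second term of~\eqref{eq:main} is at most $97D^2SAL^2\cdot6.5L^{3/2}$.

Next, $D\ge2$. This is clear if $n\ge2$. If $n=1$, then $\lambda+\mu+A_{\max}\le U$, so one of the two moves has probability at most $1/2$ under all actions. Therefore $Q_{\max}\ge400\log(20^4)>4700$. Now $6.5L^{3/2}$ is at most $4700$ when $L\le80$, and at most $e^{L/8}$ when $L\ge80$. In both cases it is at most $\max\{Q_{\max},T^{1/4}\}$, which proves~\eqref{eq:orig}. The asymptotic statement follows.

\subsection{The size of \texorpdfstring{$E_2$}{E2}}\label{app:E2}

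This estimate plays no role in the regret bounds above. By detailed balance, $m^0$ is binomial with parameters $n$ and $\theta/(n+\theta)$. Its second factorial moment is at most $\theta^2$, so the second factor of $E_2$ lies in $[1,1+\theta^2]$. With $\gamma_s:=(3+2\log(s+1))^2/\max\{1,s(s-1)\}$, it follows that
\[
\sum_{s=0}^n\gamma_s\le E_2\le e^{2\theta}(1+\theta^2)\sum_{s\ge0}\gamma_s .
\]
Direct evaluation gives $60.1<\sum_{s=0}^{15}\gamma_s<60.3$. For $s\ge16$ we have $(s+1)^2\le\frac{289}{240}s(s-1)$, so
\[
\sum_{s\ge16}\gamma_s\le\frac{289}{240}\int_{16}^\infty\frac{(3+2\log x)^2}{x^2}\,dx=\frac{289}{240}\cdot\frac{(5+2\log16)^2+4}{16}<8.7 .
\]
This proves $E_2\le69e^{2\theta}(1+\theta^2)$. It also shows that $E_2>60.1$ whenever $S\ge16$, so $69$ cannot be replaced by $60$ when $\theta$ is small.\qed

\end{document}
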